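\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Fb}{\bar F}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\title{Global Convergence of Policy Gradient through Distortion:\\ From Best-of-$m$ Return to Mean Return}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for distortion risk measures (DRMs) are known to reach stationary points. In experiments they can also attain a larger \emph{mean} return than methods that optimize the mean. We prove that distortion gives global guarantees for the mean that risk-neutral policy gradient lacks. With the logarithmic distortion, exact softmax gradient ascent solves every deterministic episodic Markov decision process in polynomially many iterations, with no regularizer, preconditioner or exploratory start distribution. For sampled gradients and general smooth policies, under a compatibility condition, we anneal the distortion. The mean return of the last iterate then nearly matches the expected best of $m$ episodes of the initial policy. At fixed accuracy this takes $\mathrm{polylog}(m)$ updates and $\widetilde O(m)$ episodes, and the episode count is optimal in $m$ up to logarithms. Risk-neutral policy gradient can need $e^{\Omega(\sqrt m)}$ updates for the same task, even with exact gradients.
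\end{abstract}

\section{Introduction}
A DRM evaluates a random return after passing its tail probabilities through a distortion function $g$. Vijayan and Prashanth \cite{vp} derived a policy gradient theorem for this objective and proved convergence to an approximate stationary point. In their experiment, the logarithmic distortion earned a higher average reward than the identity distortion, whose objective is the average reward itself. A similar effect is reported in \cite{newton}.

This raises two questions. Does DRM policy gradient find a good policy, and not only a stationary one? Can distorting the objective be a provably better way to optimize the mean? The bounds of \cite{vp} address neither question, and they deteriorate polynomially with the slope of $g$.

We answer both questions affirmatively when the variation of the return, given the start state, comes mainly from the agent's own choices. This covers deterministic Markov decision processes (MDPs), and in particular sequence generation with a deterministic reward. We also show that some restriction of this kind is necessary.

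The main tool is an inequality stating that the DRM policy gradient controls the sensitivity of the DRM to the strength of the distortion. Whenever weakening the distortion would lower the objective appreciably, a gradient step recovers the loss. We can therefore move from a best-of-$m$ objective to the mean while nearly preserving the objective value. Our results are as follows.
\begin{itemize}
\item With the logarithmic distortion, exact tabular softmax gradient ascent is $\epsilon$-optimal in any deterministic MDP of horizon $H$ after $O(H^2|\cS||\cA|\log|\cA|/\epsilon^4)$ iterations (Corollary~\ref{cr:log}).
\item A sampled algorithm with an annealed distortion converts the initial best-of-$m$ return into mean return. If the initial policy produces a near-optimal episode with probability $p$, it finds a near-optimal policy from $\widetilde O(1/p)$ episodes at fixed accuracy (Theorem~\ref{tm:ann} and Corollary~\ref{cr:ann}).
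\item On a bandit with $K+2$ arms, this algorithm needs $\mathrm{polylog}(K)$ updates and $\widetilde O(K^2)$ episodes. Risk-neutral policy gradient remains suboptimal there for $e^K$ updates, at every batch size (Theorem~\ref{tm:lower}).
\end{itemize}

\textit{Related work.}
For DRMs, \cite{newton} proves convergence to second-order stationary points, and \cite{cao} proves convergence to the optimum under a convexity assumption in the parameter. In the risk-neutral case, rates for softmax policy gradient involve a distribution mismatch coefficient and the smallest probability ever given to an optimal action \cite{agarwal,mei20}. Gradients can be exponentially small on a deterministic chain \cite{agarwal}, suboptimal actions can trap the iterates \cite{gravity}, and convergence can take exponential time \cite{li}. Known remedies include natural gradients \cite{agarwal}, other parameterizations \cite{gravity,labbi}, and modified updates \cite{delight,tropical}.

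Unbiased gradient estimates for best-of-$m$ and other order-statistic objectives appear in \cite{tang,walder,ordergrad}, and \cite{poiani} studies the best-of-$m$ control problem. Annealing $m$ was proposed and tested in \cite{walder}. For binary rewards, \cite{maxrl} optimizes the logarithm of the success probability and expands it as a harmonic sum of best-of-$m$ objectives.

Our results differ from these works in the following respects.\\
(i) In contrast to \cite{vp,newton,cao}, we bound the value of the output policy without assuming convexity. Our iteration counts are polylogarithmic in the slope of the distortion.\\
(ii) Global bounds for plain policy gradient with general policies typically assume a non-degenerate Fisher matrix, together with a small approximation error under the optimal policy's distribution \cite{liu,yuan}. Our condition concerns only the current policy's distribution and needs no lower bound on the Fisher matrix. On the other hand, those bounds allow arbitrary transition noise and ours do not.\\
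(iii) Our estimator is a random-batch form of the best-of-$m$ estimators in \cite{tang,walder}, and the idea of annealing is from \cite{walder}. To our knowledge, the domination inequality and the resulting guarantees are new.\\
(iv) The role of the initial policy's coverage is studied in \cite{foster,mhe}. In particular, \cite{mhe} obtains sharper rates for linear autoregressive policies with one correct response and a margin. We cover that model as a special case, and allow graded rewards and nonlinear policies.

Section~\ref{sec:pblm} sets up the problem and Section~\ref{sec:alg} gives the domination inequality and the algorithms. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:pblm}
\subsection{Distortion risk measures}
The DRM of a random variable $X\in[0,1]$ is $\int_0^1 g(\Pp(X>x))\,dx$. We work with distortions of the form
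\begin{equation}\label{eq:g}
g(s)=1-\E[(1-s)^n],
\end{equation}
where $n\ge1$ is a random integer with $\E[n^2]<\infty$. Such a $g$ is concave, is twice continuously differentiable, and satisfies $g(s)\ge s$. Its DRM is the expected maximum of $n$ independent copies of $X$.

The first five rows of Table~\ref{tb:g} are the examples of \cite{vp}. Each representation follows by expanding $1-g(1-z)$ in powers of $z$. We write $g_\lambda$ for the distortion in the last row, and note that $g_0$ is the identity.

\begin{table}[h]
\centering\small
\caption{Distortions of the form \eqref{eq:g}, with $q=\lambda/(1+\lambda)$.}\label{tb:g}
\begin{tabular}{lll}
\toprule
Name & $g(s)$ & Law of $n$\\
\midrule
Dual-power & $1-(1-s)^\lambda$ & $n=\lambda$, for integer $\lambda$\\
Quadratic & $(1+\lambda)s-\lambda s^2$ & $1+\mathrm{Bernoulli}(\lambda)$\\
Exponential & $(1-e^{-\lambda s})/(1-e^{-\lambda})$ & $\mathrm{Poisson}(\lambda)$ given $n\ge1$\\
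Square-root & $(\sqrt{1+\lambda s}-1)/(\sqrt{1+\lambda}-1)$ & $\Pp(n=j)\propto|\binom{1/2}{j}|\,q^j$\\
Logarithmic & $\log(1+\lambda s)/\log(1+\lambda)$ & $\Pp(n=j)\propto q^j/j$\\
Shifted Poisson & $1-(1-s)e^{-\lambda s}$ & $1+\mathrm{Poisson}(\lambda)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{DRM-sensitive MDP}
The MDP has finite state and action sets $\cS$ and $\cA$, with $|\cA|\ge2$. Episodes last at most $H$ steps, and the state records the time step. The start state $C$ is drawn from a fixed distribution. The return $R$ is the cumulative reward, discounted or not, rescaled to lie in $[0,1]$. We call the MDP \emph{deterministic} if the state and action determine the reward and the next state.

For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, define
\[
\Fb_\theta(x)=\Pp_\theta(R>x\mid C),\qquad
\rho_g(\theta)=\E\int_0^1 g(\Fb_\theta(x))\,dx,\qquad
J(\theta)=\E_\theta[R].
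\]
For a fixed start state, $\rho_g$ is the objective of \cite{vp}. We abbreviate $\rho_{g_\lambda}$ to $\rho_\lambda$. The dual-power objective with $\lambda=m$ is denoted by $B_m(\theta)$. It is the expected best return among $m$ episodes with a common start state. Let $J^*(c)$ be the optimal mean return from $c$ over all policies, and let $J^*=\E[J^*(C)]$.

A \emph{$g$-batch} is obtained by drawing $n$ as in \eqref{eq:g}, drawing $C$ independently, and generating $n+1$ independent episodes of $\pi_\theta$ from $C$. For an episode, let $l_\theta=\sum_t\log\pi_\theta(A_t\mid S_t)$. We make two assumptions.

\medskip\noindent\textbf{(A1)} The policy is positive and twice continuously differentiable in $\theta$. For every $\theta$ and every episode, $\|\nabla l_\theta\|\le G$ and $\|\nabla^2l_\theta\|\le M$. We set $\beta=M+2G^2$.

\medskip\noindent\textbf{(A2)} There are $W>0$ and $\delta\ge0$ with the following property. For every $\theta$, there are a vector $w$ with $\|w\|\le W$ and a real function $\xi$ of the episode such that
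\begin{equation}\label{eq:A2}
\Cov_\theta\big(w^\top\nabla l_\theta+\xi-R,\ \one\{R>x\}\ \big|\ C\big)\ge0\qquad\text{for all }x,
\end{equation}
and $\E[(\max_i\xi_i-\min_i\xi_i)^2]\le\delta^2$ over a $g$-batch.

\medskip
Assumption (A1) follows from the policy assumptions in \cite{vp}. Assumption (A2) is a one-sided form of compatible function approximation. With $\xi=0$, it says that some direction $w$ raises each tail probability at least as fast as exponential tilting by the return does. The algorithms never compute $w$.

In any MDP, \eqref{eq:A2} holds with $\xi=R-w^\top\nabla l_\theta$. Then $\delta$ measures the part of the return that the score does not explain, including transition noise. If this residual is within $\sigma$ of a function of $C$, we may take $\delta=2\sigma$. The next lemma lists cases with $\delta=0$. A policy is \emph{log-linear} if $\pi_\theta(a\mid s)\propto\exp(\theta^\top\phi(s,a))$.

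\begin{lemma}\label{lm:ex}
In a deterministic MDP, (A2) holds with $\delta=0$, for every $g$, in each of the following cases.
\begin{enumerate}
\item[(a)] For every $\theta$, the advantage function of $\pi_\theta$ equals $w^\top\nabla\log\pi_\theta(a\mid s)$ for some $\|w\|\le W$.
\item[(b)] The policy is tabular softmax. Here we may take $W^2=|\cS||\cA|$, and (A1) holds with $G^2=2H$ and $M=1$, so that $\beta\le5H$.
\item[(c)] $H=1$, the policy is log-linear, and some $\|w\|\le W$ satisfies $w^\top(\phi(c,a)-\phi(c,a'))\ge r(c,a)-r(c,a')$ whenever the right side is positive.
\item[(d)] The policy is log-linear. Each start state has one action sequence with return $1$, and all others have return $0$. Some $\|w\|\le W$ satisfies $w^\top(\phi(s,a^*)-\phi(s,a))\ge1$ for every pair $(s,a^*)$ on such a sequence and every $a\ne a^*$.
\end{enumerate}
\end{lemma}

\section{DRM policy gradient algorithms}\label{sec:alg}
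\subsection{DRM gradient domination}
Order the episodes of a $g$-batch so that $R_{(1)}\le\dots\le R_{(n+1)}$, breaking ties arbitrarily. For a scalar or vector function $Y$ of an episode, let $Y_{(i)}$ be its value on the $i$th episode in this order, and put
\begin{equation}\label{eq:Z}
Z(Y)=\big(R_{(n+1)}-R_{(n)}\big)\Big(Y_{(n+1)}-\frac1{n+1}\sum_{i=1}^{n+1}Y_{(i)}\Big).
\end{equation}
Our gradient estimate is $Z(\nabla l_\theta)$. It reinforces the best episode in proportion to its lead over the second best.

\begin{lemma}\label{lm:Z}
For every $Y$,
\[
\E[Z(Y)]=\E\int_0^1g'(\Fb_\theta(x))\Cov_\theta(Y,\one\{R>x\}\mid C)\,dx.
\]
In particular, under (A1), $\E[Z(\nabla l_\theta)]=\nabla\rho_g(\theta)$.
\end{lemma}

The curvature bound needed for gradient ascent does not depend on the slope of $g$.

\begin{lemma}\label{lm:smooth}
Under (A1), for all $\theta,\theta'$,
\[
\rho_g(\theta')\ge\rho_g(\theta)+\nabla\rho_g(\theta)^\top(\theta'-\theta)-\frac\beta2\|\theta'-\theta\|^2.
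\]
For the logarithmic distortion, $\beta$ may be replaced by $\beta/\log(1+\lambda)$.
\end{lemma}

Since $Z(R)\ge0$, we may define $v=v_g(\theta)=\sqrt{\E[Z(R)]}$. This quantity links the gradient, its sampling noise, and the effect of the distortion.

\begin{theorem}[DRM gradient domination]\label{tm:dom}
Assume (A1) and (A2). Then
\begin{equation}\label{eq:dom}
W\|\nabla\rho_g(\theta)\|\ge v(v-\delta),\qquad \E\|Z(\nabla l_\theta)\|^2\le4G^2v^2.
\end{equation}
For the logarithmic distortion with $\lambda\ge1$,
\begin{equation}\label{eq:domlog}
\rho_g(\theta)-J(\theta)\le2v\sqrt{\log(1+\lambda)}.
\end{equation}
For $g=g_\lambda$ with $\lambda\ge0$,
\begin{equation}\label{eq:domann}
(1+\lambda)\,\partial_\lambda\rho_\lambda(\theta)\le\tfrac52v.
\end{equation}
\end{theorem}

\subsection{DRM optimization}
We analyze two algorithms. The first, DRM-Log, is the exact gradient iteration of \cite{vp} with the logarithmic distortion:
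\begin{equation}\label{eq:log}
\theta_{k+1}=\theta_k+\alpha\nabla\rho_g(\theta_k),\qquad \alpha=\log(1+\lambda)/\beta.
\end{equation}
It outputs $\theta_U$, where $U$ is uniform on $\{0,\dots,N-1\}$. Our guarantee for DRM-Log uses a very large $\lambda$, at which sampling the gradient would be expensive.

The second, DRM-Ann, is given in Algorithm~\ref{alg}. It uses only sampled episodes, and it lowers $\log(1+\lambda)$ to zero at a constant rate.

\begin{algorithm}[h]
\caption{DRM-Ann}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\theta_0$, initial distortion parameter $\lambda_0>0$, number of updates $N$, step size $\alpha$.
\FOR{$k=0,\dots,N-1$}
\STATE Set $\lambda_{k+1}=(1+\lambda_0)^{1-(k+1)/N}-1$.
\STATE Draw a start state, and from it $2+\mathrm{Poisson}(\lambda_{k+1})$ episodes of $\pi_{\theta_k}$.
\STATE Set $\theta_{k+1}=\theta_k+\alpha Z(\nabla l_{\theta_k})$, with $Z$ as in \eqref{eq:Z}.
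\ENDFOR
\STATE \textbf{Output}: $\theta_N$.
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}
Both upper bounds compare the \emph{mean} of the output policy with the \emph{DRM} of the initial policy.

\begin{theorem}[DRM-Log]\label{tm:log}
Let $g$ be logarithmic with $\lambda\ge1$, and assume (A1) and (A2). Put $\Lambda=\log(1+\lambda)$ and $\rho_g^*=\sup_\theta\rho_g(\theta)$. Then
\[
\E[J(\theta_U)]\ge\rho_g(\theta_0)-2\delta\sqrt\Lambda-2\left(\frac{2\beta W^2\Lambda\,(\rho_g^*-\rho_g(\theta_0))}{N}\right)^{1/4}.
\]
\end{theorem}

\begin{corollary}\label{cr:log}
Run DRM-Log with tabular softmax policies on any deterministic MDP, starting from the uniform policy. Let $\epsilon\in(0,1)$, and suppose that
\[
\log(1+\lambda)\ge\frac{2H\log|\cA|}{\epsilon},\qquad N\ge\frac{2560\,H^2|\cS||\cA|\log|\cA|}{\epsilon^4}.
\]
Then $\E[J(\theta_U)]\ge J^*-\epsilon$.
\end{corollary}

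In a deterministic MDP, $J\le\rho_{\tilde g}\le J^*$ for every concave distortion $\tilde g$. The output is therefore also globally $\epsilon$-optimal, in expectation, for every such DRM.

\begin{theorem}[DRM-Ann]\label{tm:ann}
Assume (A1), and assume (A2) for $g_{\lambda_0}$. Put $\Lambda=\log(1+\lambda_0)$, let $N\ge3\Lambda$, and set
\[
\tau=\max\left\{\delta,\ \Big(\frac{12\beta G^2W^4\Lambda}{N}\Big)^{1/5}\right\},\qquad \alpha=\frac{3W^2\Lambda}{N\tau^3}.
\]
Then
\[
\E[J(\theta_N)]\ge\rho_{\lambda_0}(\theta_0)-12\Lambda\tau .
\]
The expected number of episodes is at most $N(1+\lambda_0/\Lambda)$.
\end{theorem}

\begin{corollary}\label{cr:ann}
In Theorem~\ref{tm:ann}, let $\epsilon\in(0,1)$, suppose that $\delta\le\epsilon/(12\Lambda)$, and take
\[
N=\big\lceil\max\{3\Lambda,\ 12^6\beta G^2W^4\Lambda^6\epsilon^{-5}\}\big\rceil .
\]
\begin{enumerate}
\item[(a)] If $\lambda_0=\max\{2m,8\log(1/\epsilon)\}$, then $\E[J(\theta_N)]\ge B_m(\theta_0)-2\epsilon$.
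\item[(b)] If $\Pp_{\theta_0}(R\ge J^*(C)-\epsilon\mid C)\ge p$ and $\lambda_0=\log(1/\epsilon)/p$, then $\E[J(\theta_N)]\ge J^*-3\epsilon$.
\end{enumerate}
\end{corollary}

These bounds involve the numbers of states, actions and parameters only through $G$, $M$ and $W$. Coverage is required only of the initial policy. The next result shows that the risk-neutral gradient can destroy this coverage.

\begin{theorem}[Risk-neutral policy gradient]\label{tm:lower}
Let $K\ge100$. Consider a bandit with $K+2$ arms and deterministic rewards $1,\frac12,0,\dots,0$. Use a tabular softmax policy whose initial probabilities are proportional to $K^{-2},1,K^{-1},\dots,K^{-1}$. Let $\theta_{k+1}=\theta_k+\alpha_k\widehat\nabla_k$, where $\widehat\nabla_k$ is either $\nabla J(\theta_k)$ or the estimate
\[
\frac1{b_k}\sum_{i=1}^{b_k}(R_i-\bar R)\,\nabla\log\pi_{\theta_k}(A_i)
\]
from $b_k\ge2$ new episodes with average reward $\bar R$. The step sizes $\alpha_k\in[0,K]$ and the batch sizes $b_k$ may depend on earlier iterations. Then, with probability at least $1-82/K$,
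\[
J(\theta_k)\le\tfrac12+e^2K^{-2}\qquad\text{for all }k\le e^K.
\]
\end{theorem}

On this instance $J^*=1$ and the best arm has initial probability at least $1/(3K^2)$. Hence $B_m(\theta_0)\ge0.95$ for $m=9K^2$. Taking $w$ to be the reward vector gives $\delta=0$ and $W^2=5/4$, while $G^2=2$ and $\beta=5$. By Corollary~\ref{cr:ann}, DRM-Ann reaches any fixed accuracy with $O(\log^6K)$ updates and $O(K^2\log^5K)$ expected episodes.

Our last result gives three limits, concerning the episode count, the noise, and the choice of distortion.

\begin{theorem}\label{tm:limits}
\begin{enumerate}
\item[(a)] For each $m\ge2$ there is a family of bandits with $G^2=2$, $M=W=1$, $\delta=0$ and $B_m(\theta_0)\ge1-1/e$ that has the following property. Every algorithm using at most $T$ episodes outputs, on some member of the family, a policy with expected mean return at most $(T+1)/m$.
\item[(b)] In the bandit of Theorem~\ref{tm:lower}, replace the reward $\frac12$ by a fair coin with values $0$ and $1$. Run exact gradient ascent with any differentiable concave distortions $g^{(k)}$ and step sizes $\alpha_k\ge0$ such that $\alpha_k(g^{(k)})'(1/8)\le K$. Then $J(\theta_k)\le\frac12+e^2K^{-2}$ for all $k\le e^K$.
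\item[(c)] Consider a two-armed softmax bandit with rewards $1$ and $0$, and with $J(\theta_0)=p\le1/81$. Run exact gradient ascent with a fixed differentiable concave distortion $g$ and a fixed step size $\alpha$. Suppose that no update raises the log-odds of the first arm by more than $1$, and that $J(\theta_N)\ge\frac12$. Then
\[
\frac1{2e^2N}\le\alpha\,s\,g'(s)\le e\qquad\text{for all }s\in[p,1/9].
\]
In particular, the first four distortions in Table~\ref{tb:g} need $N=\Omega(p^{-1/2})$, whatever the value of $\lambda$.
\end{enumerate}
\end{theorem}

Part (c) singles out the logarithm. Under its step restriction, a fixed distortion can succeed in $\mathrm{polylog}(1/p)$ iterations only if $g'(s)$ is proportional to $1/s$ on $[p,1/9]$, up to a polylogarithmic factor.

\section{Convergence proofs}\label{sec:proofs}
There are finitely many episodes, so derivatives commute with expectations over episodes. In particular, $\E_\theta[\nabla l_\theta\mid C]=0$, and
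\begin{align}
\nabla\Fb_\theta(x)&=\E_\theta[\one\{R>x\}\nabla l_\theta\mid C]=\Cov_\theta(\nabla l_\theta,\one\{R>x\}\mid C),\label{eq:dF}\\
\nabla^2\Fb_\theta(x)&=\E_\theta[\one\{R>x\}(\nabla^2l_\theta+\nabla l_\theta\nabla l_\theta^\top)\mid C].\label{eq:ddF}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lm:ex}]
We take $\xi=0$ throughout.

(a) Let $V$ and $Q$ be the value functions of $\pi_\theta$. Since the state records time, discount factors can be absorbed into the rewards $r_t$. Determinism gives $Q(S_t,A_t)=r_t+V(S_{t+1})$. Therefore
\[
w^\top\nabla l_\theta=\sum_t\big(Q(S_t,A_t)-V(S_t)\big)=R-\E_\theta[R\mid C],
\]
and the covariance in \eqref{eq:A2} is zero.

(b) Set $w(s,a)=Q(s,a)-V(s)$ at reachable states and $w(s,a)=0$ elsewhere. Then $|w(s,a)|\le1$ and $w^\top\nabla\log\pi_\theta(a\mid s)=w(s,a)$, so (a) applies. An episode visits each state at most once. Hence $\nabla l_\theta$ has at most $H$ nonzero blocks, each of squared norm at most $2$, and $\nabla^2l_\theta$ is block diagonal with blocks of norm at most $1$.

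(c) Given $C$, each value of $w^\top\nabla l_\theta-R$ on $\{R>x\}$ is at least each of its values on $\{R\le x\}$. The covariance is therefore nonnegative.

(d) Given $C$, let $p_t$ be the probabilities of the correct actions along the correct sequence, and let $p=\prod_tp_t$. For $x\in[0,1)$, equation \eqref{eq:dF} and the margin condition give
\[
\Cov(w^\top\nabla l_\theta,\one\{R>x\}\mid C)\ge p\sum_t(1-p_t)\ge p(1-p)=\Cov(R,\one\{R>x\}\mid C).
\]
For other $x$ both covariances vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:Z}]
Let $D=\frac n{n+1}(R_{(n+1)}-R_{(n)})$. Then
\begin{equation}\label{eq:ZD}
Z(Y)=D\Big(Y_{(n+1)}-\frac1n\sum_{i=1}^nY_{(i)}\Big),\qquad D=\frac n{n+1}\int_0^1\one\{E_x\}\,dx,
\end{equation}
where $E_x$ is the event that exactly one return in the batch exceeds $x$.

Condition on $n$ and $C$, and write $s=\Fb_\theta(x)$, so that $\Pp(E_x)=(n+1)s(1-s)^n$. Suppose that $0<s<1$. On $E_x$, the best episode is distributed as an episode conditioned on $R>x$. The others are, up to order, independent episodes conditioned on $R\le x$. The contribution of $x$ to the expectation of $Z(Y)$ is thus
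\[
ns(1-s)^n\big(\E[Y\mid R>x]-\E[Y\mid R\le x]\big)=n(1-s)^{n-1}\Cov(Y,\one\{R>x\}).
\]
If $s\in\{0,1\}$, both the contribution and the covariance vanish. Averaging over $n$ proves the identity, because $g'(s)=\E[n(1-s)^{n-1}]$. The last claim follows from \eqref{eq:dF} and the chain rule.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:smooth}]
Write $s=\Fb_\theta(x)$. By \eqref{eq:dF} and \eqref{eq:ddF}, $\|\nabla s\|\le Gs$ and $\nabla^2s\succeq-MsI$. Hence
\[
\nabla^2[g(s)]=g'(s)\nabla^2s+g''(s)\nabla s\nabla s^\top\succeq-\big(M\,sg'(s)+G^2s^2|g''(s)|\big)I.
\]
By \eqref{eq:g},
\[
sg'(s)=\Pp(\mathrm{Bin}(n,s)=1)\le1,\qquad s^2|g''(s)|=2\Pp(\mathrm{Bin}(n,s)=2)\le2.
\]
For the logarithmic distortion, both quantities are at most $1/\log(1+\lambda)$. Integrate over $x$ and $C$, and apply Taylor's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:dom}]
By \eqref{eq:ZD}, $Z(R)\ge D(R_{(n+1)}-R_{(n)})\ge D^2$, so
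\begin{equation}\label{eq:Dv}
\E[D^2]\le v^2.
\end{equation}
Also $\|Z(\nabla l_\theta)\|\le2GD$, which proves the second inequality in \eqref{eq:dom}.

Take $w$ and $\xi$ from (A2). Since $g'\ge0$, Lemma~\ref{lm:Z} and \eqref{eq:A2} give $\E[Z(w^\top\nabla l_\theta+\xi-R)]\ge0$. Moreover, $|Z(\xi)|\le D(\max_i\xi_i-\min_i\xi_i)$, so $\E[Z(\xi)]\le v\delta$ by the Cauchy--Schwarz inequality. As $Z$ is linear,
\[
W\|\nabla\rho_g(\theta)\|\ge w^\top\nabla\rho_g(\theta)\ge\E[Z(R)]-\E[Z(\xi)]\ge v^2-v\delta .
\]

\emph{Proof of \eqref{eq:domlog}.} Let $\Lambda=\log(1+\lambda)$ and $z=\log(1+\lambda s)\in[0,\Lambda]$. Concavity of $1-e^{-z}$ and $\lambda\ge1$ give
\[
\Lambda sg'(s)=1-e^{-z}\ge(1-e^{-\Lambda})\frac z\Lambda\ge\frac12g(s).
\]
Let $\mu=\E_\theta[R\mid C]$. The covariance $\Cov(R,\one\{R>x\}\mid C)$ is nonnegative, and it is at least $(x-\mu)\Fb_\theta(x)$. Lemma~\ref{lm:Z} then yields
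\[
\Lambda v^2\ge\frac12\E\int_\mu^1(x-\mu)\,g(\Fb_\theta(x))\,dx\ge\frac14\E[I^2],\qquad I=\int_\mu^1g(\Fb_\theta(x))\,dx.
\]
For the second inequality, note that among $[0,1]$-valued functions $f$ on $[\mu,1]$ with integral $I$, the indicator of $[\mu,\mu+I]$ minimizes $\int(x-\mu)f$. Finally, $g\le1$ gives $\rho_g-J\le\E[I]\le2v\sqrt\Lambda$.

\emph{Proof of \eqref{eq:domann}.} For $n=1+\mathrm{Poisson}(\lambda)$ we have $\partial_\lambda g_\lambda(s)=s(1-s)e^{-\lambda s}=\E[s(1-s)^n]$. Using \eqref{eq:ZD}, the formula for $\Pp(E_x)$, and \eqref{eq:Dv}, we obtain
\[
\partial_\lambda\rho_\lambda(\theta)=\E[D/n]\le v\sqrt{\E[n^{-2}]}.
\]
Now $\E[n^{-2}]\le1$, and $\E[n^{-2}]\le2\E[1/(n(n+1))]\le2/\lambda^2$. The claim follows from $\min\{1,\sqrt2/\lambda\}\le(1+\sqrt2)/(1+\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:log}]
Lemma~\ref{lm:smooth} and \eqref{eq:log} give
\[
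\rho_g(\theta_{k+1})\ge\rho_g(\theta_k)+\frac\Lambda{2\beta}\|\nabla\rho_g(\theta_k)\|^2.
\]
Thus $\rho_g(\theta_k)\ge\rho_g(\theta_0)$ for all $k$, and $\E\|\nabla\rho_g(\theta_U)\|^2\le2\beta(\rho_g^*-\rho_g(\theta_0))/(\Lambda N)$.

By \eqref{eq:dom}, $v\le\delta+(W\|\nabla\rho_g\|)^{1/2}$. Hence \eqref{eq:domlog} gives
\[
J(\theta_k)\ge\rho_g(\theta_0)-2\delta\sqrt\Lambda-2\big(\Lambda W\|\nabla\rho_g(\theta_k)\|\big)^{1/2}.
\]
Average over $k$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cr:log}]
In a deterministic MDP, $J^*(c)$ is the largest return available from $c$, so $\rho_g^*\le J^*$. The uniform policy attains this return with probability at least $p=|\cA|^{-H}$. Since $1+\lambda p\ge p(1+\lambda)$, we have $g(p)\ge1-\log(1/p)/\Lambda$. It follows that
\[
\Lambda(\rho_g^*-\rho_g(\theta_0))\le\Lambda(J^*-\rho_g(\theta_0))\le H\log|\cA|,
\]
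and in particular $\rho_g(\theta_0)\ge J^*-\epsilon/2$. By Lemma~\ref{lm:ex}(b), $\delta=0$ and the last term in Theorem~\ref{tm:log} is at most $2(10H^2|\cS||\cA|\log|\cA|/N)^{1/4}\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:ann}]
For $\lambda\le\lambda_0$, a $g_\lambda$-batch can be realized as part of a $g_{\lambda_0}$-batch. So (A2) holds for every such $g_\lambda$, with the same $W$ and $\delta$.

We track $\Phi_k=\rho_{\lambda_k}(\theta_k)$. Since $\lambda_N=0$, we have $\Phi_N=J(\theta_N)$. Put $h=\Lambda/N\le1/3$. The definitions of $\tau$ and $\alpha$ give
\begin{equation}\label{eq:par}
\frac{\alpha}{W^2}=\frac{3h}{\tau^3},\qquad 2\beta G^2\alpha=\frac{6\beta G^2W^2h}{\tau^3}\le\frac{\tau^2}{2W^2}.
\end{equation}
Fix $k$, condition on $\theta_k$, and let $v=v_{g_{\lambda_{k+1}}}(\theta_k)$.

\emph{Loss from annealing.} The map $\lambda\mapsto\rho_\lambda(\theta)$ is concave, because $\partial_\lambda g_\lambda(s)$ is nonincreasing in $\lambda$. Also $\lambda_k-\lambda_{k+1}=(e^h-1)(1+\lambda_{k+1})$ and $e^h-1\le6h/5$. By \eqref{eq:domann},
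\begin{equation}\label{eq:loss}
\Phi_k-\rho_{\lambda_{k+1}}(\theta_k)\le\tfrac52(e^h-1)v\le3hv.
\end{equation}

\emph{Gain from the update.} By Lemmas~\ref{lm:Z} and \ref{lm:smooth}, followed by \eqref{eq:dom},
\begin{equation}\label{eq:gain}
\E[\Phi_{k+1}\mid\theta_k]-\rho_{\lambda_{k+1}}(\theta_k)\ge\frac{\alpha}{W^2}v^2(v-\delta)_+^2-2\beta G^2\alpha^2v^2.
\end{equation}

Combining \eqref{eq:par}, \eqref{eq:loss} and \eqref{eq:gain}, we get
\[
\E[\Phi_{k+1}\mid\theta_k]-\Phi_k\ge\frac{3hv^2}{\tau^3}\Big((v-\delta)_+^2-\frac{\tau^2}2\Big)-3hv.
\]
If $v\ge2\tau$, then $v-\delta\ge\tau$, and the right side is at least $3hv^2/(2\tau)-3hv\ge0$. If $v<2\tau$, the right side is at least $-3hv^2/(2\tau)-3hv\ge-12h\tau$. Summing over $k$ gives $\E[\Phi_N]\ge\Phi_0-12\Lambda\tau$.

The expected number of episodes is
\[
\sum_{k=1}^N(2+\lambda_k)=N+\sum_{j=0}^{N-1}e^{jh}\le N+\frac{\lambda_0}h .\qedhere
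\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cr:ann}]
The hypotheses give $12\Lambda\tau\le\epsilon$, so it remains to bound $\rho_{\lambda_0}(\theta_0)$ from below.

In (a), the Poisson Chernoff bound gives $\Pp(n<m)\le e^{-\lambda_0/8}\le\epsilon$. Hence $\rho_{\lambda_0}(\theta_0)=\E[B_n(\theta_0)]\ge B_m(\theta_0)-\epsilon$.

In (b), $\Fb_{\theta_0}(x)\ge p$ for $x<J^*(C)-\epsilon$, and $g_{\lambda_0}(p)\ge1-\epsilon$. Hence $\rho_{\lambda_0}(\theta_0)\ge(1-\epsilon)(J^*-\epsilon)\ge J^*-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:lower}]
The coordinate of $\nabla J$ for arm $a$ is $\pi(a)(r(a)-J)$. The estimate has the same form, with empirical frequencies in place of $\pi$ and with $\bar R$ in place of $J$. Its conditional mean is $\kappa_k\nabla J(\theta_k)$, where $\kappa_k=1-1/b_k$. For exact gradients, set $\kappa_k=1$.

In either case, the sum of the logits is conserved, the first logit never decreases, and the logits of the zero arms never increase. Let $X_k$ be the total increase of the first logit up to time $k$. Let $V_k$ be the total decrease of the logits of the zero arms, summed over these arms. The second logit has then changed by $V_k-X_k$. If $f$ is the true or empirical frequency of the zero arms, the corresponding mean reward is at most $1-f$. Thus
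\begin{equation}\label{eq:jump}
V_{k+1}-V_k\le\alpha_kf(1-f)\le K/4.
\end{equation}

The unnormalized weights of the first two arms are $K^{-2}e^{X_k}$ and $e^{V_k-X_k}$. By Jensen's inequality, the total weight of the zero arms lies in $[e^{-V_k/K},1]$. Let $p_1$, $p_2$ and $p_0$ be the three corresponding probabilities. On $\{X_k<1\}$,
\begin{equation}\label{eq:probs}
p_2\ge\frac{e^{-1}}{e^{-1}+1+eK^{-2}}\ge\frac14,\qquad
p_1\le\frac{p_1}{p_2}\le\frac{e^{2-V_k}}{K^2},\qquad
\frac{p_1}{p_0}\le\frac{e^{1+V_k/K}}{K^2}.
\end{equation}
In particular, $\frac18\le J(\theta_k)\le\frac12+e^2K^{-2}$ on this event. Since $X_k$ is nondecreasing, it suffices to show that $\Pp(X_N\ge1)\le82/K$ for $N=\lfloor e^K\rfloor$.

Write $\E_k$ for expectation given the past, including $\alpha_k$ and $b_k$. On $\{X_k<1\}$,
\[
\E_k[X_{k+1}-X_k]\le\kappa_k\alpha_kp_1,\qquad \E_k[V_{k+1}-V_k]=\kappa_k\alpha_kp_0J(\theta_k)\ge\kappa_k\alpha_kp_0/8.
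\]
Use the third bound in \eqref{eq:probs} when $V_k<K$, and the second when $V_k\ge K$. This gives, on $\{X_k<1\}$,
\[
\E_k[X_{k+1}-X_k]\le\frac{8e^2}{K^2}\one\{V_k<K\}\,\E_k[V_{k+1}-V_k]+\frac{e^{2-K}}K.
\]
By \eqref{eq:jump}, the increments of $V$ over the steps with $X_k<1$ and $V_k<K$ sum to at most $5K/4$. Markov's inequality now yields
\[
\Pp(X_N\ge1)\le\E\sum_{k<N}\one\{X_k<1\}(X_{k+1}-X_k)\le\frac{10e^2}K+\frac{e^2}K\le\frac{82}K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:limits}]
(a) Take $m$ arms, the uniform initial softmax policy, and reward $1$ on a single arm $a^*$, with reward $0$ elsewhere. Lemma~\ref{lm:ex}(c) applies with $w$ equal to the reward vector, and $B_m(\theta_0)=1-(1-1/m)^m\ge1-1/e$.

Choose $a^*$ uniformly, and couple the algorithm with its run on all-zero rewards. That run pulls $a^*$ with probability at most $T/m$. If it does not, the two runs have the same output. The output of the all-zero run gives $a^*$ expected probability $1/m$. The expected return, averaged over $a^*$, is therefore at most $(T+1)/m$.

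(b) The return is now binary, so $\rho_g=g(J)$ and $\nabla\rho_g=g'(J)\nabla J$. The function $J$ is unchanged. The iteration is thus exact risk-neutral ascent with step size $\alpha_k(g^{(k)})'(J(\theta_k))$. The proof of Theorem~\ref{tm:lower} needs the upper bound on the step size only while $X_k<1$. At those times $J\ge1/8$, so the step size is at most $K$ by concavity. The iterates are deterministic and $82/K<1$, so the conclusion holds surely.

(c) Let $s_k=J(\theta_k)$ and $y_k=\log(s_k/(1-s_k))$. Then
\[
y_{k+1}-y_k=2\alpha s_k(1-s_k)g'(s_k)\in[0,1].
\]
Fix $s\in[p,1/9]$. Its log-odds $y$ satisfies $y_0\le y<-2$, while $y_N\ge0$.

The last iterate with $y_k\le y$ has $y_k>y-1$, so $s_k\le s\le es_k$. By concavity, $\alpha sg'(s)\le e\alpha s_kg'(s_k)\le e$.

The updates that start in $[y,y+2)$ have total length at least $1$, so one of them has length at least $1/N$. For that update $s\le s_k\le e^2s$, and therefore $1/N\le2e^2\alpha sg'(s)$.

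It follows that $sg'(s)$ varies by a factor of at most $2e^3N$ on $[p,1/9]$. For the quadratic and square-root distortions, compare $s=p$ with $s=1/9$. For the dual-power and exponential distortions, compare $s=p$ with $s=\sqrt p$ if $\lambda\le p^{-1/2}$, and compare $s=1/18$ with $s=1/9$ otherwise. In each case the two values differ by a factor $\Omega(p^{-1/2})$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}
When the agent's own choices explain the return, a concave distortion lets plain gradient ascent turn rare good episodes into typical ones. The logarithmic distortion gives polynomial global convergence in deterministic MDPs. Annealing the distortion gives a sampled algorithm with nearly optimal dependence on the initial coverage, and it can be exponentially faster than risk-neutral policy gradient.

We do not claim that the exponents of $\epsilon$ or of the logarithms are optimal. Our bounds are informative only when $\delta$ is small, so they do not cover the slippery grid used in the experiment of \cite{vp}. Theorem~\ref{tm:limits}(b) shows that distorting the raw return is not enough under general noise. It remains open whether a critic that removes transition noise from the return can restore the guarantee.

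\end{document}
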